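# A deployment-optimal approach to safe exploration in constrained Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted constrained Markov decision processes (CMDPs) with $m$ constraints and a general policy parameterization, where every policy run during learning must be feasible. The log barrier method of Ni and Kamgarpour deploys $\tilde{\mathcal O}(\varepsilon^{-2})$ policies and uses $\tilde{\mathcal O}(\varepsilon^{-6})$ samples. It needs a uniform constraint qualification, and its bounds are exponential in $m$.

We remove the constraint qualification and keep the other assumptions. Our algorithm deploys only $\tilde{\mathcal O}(1/\mu_F)$ policies, where $\mu_F$ is the Fisher non-degeneracy constant; this number is polylogarithmic in $1/\varepsilon$ and $m$. It uses $\tilde{\mathcal O}(\varepsilon^{-2})$ samples, and its approximation error is optimal within a factor of 12. We prove a matching $\tilde\Omega(1/\mu_F)$ lower bound on deployments, on instances that an unsafe learner solves with logarithmically many. The algorithm also works without Fisher non-degeneracy, using $\tilde{\mathcal O}(\varepsilon^{-3})$ samples under a coverage condition and $\tilde{\mathcal O}(\varepsilon^{-4})$ samples for softmax-type classes.

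## 1 Introduction

A CMDP asks for a policy with the largest expected return among those that satisfy expected cumulative constraints [1]. When learning takes place on the real system, the constraints also apply to the policies that collect the data. This requirement is called *safe exploration*. Its cost has two parts: the number of samples, and the number of times a new policy is put into operation. The second is known as deployment complexity [2].

Primal-dual policy gradient methods control the constraints on average or at the end of training. Under Fisher non-degeneracy, they need $\tilde{\mathcal O}(\varepsilon^{-2})$ samples for averaged guarantees [3] and $\tilde{\mathcal O}(\varepsilon^{-4})$ for the last iterate [4]. Recent last-iterate results give $\tilde{\mathcal O}(\varepsilon^{-3.5})$ gradient evaluations for log-linear policies [5] and $\tilde{\mathcal O}(\varepsilon^{-6})$ episodes in linear CMDPs [6]. Intermediate policies may be infeasible in all of these methods.

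Ni and Kamgarpour [7, Theorem 4.12 and Corollary 4.13] combined feasibility of all iterates with global convergence, using the LB-SGD method of [8]. They assume an extended Mangasarian–Fromovitz constraint qualification (MFCQ): at each feasible parameter, some unit direction increases all nearly active constraints at rate $\ell>0$. With $h=(1-\gamma)^{-1}$, their sample complexity is $\tilde{\mathcal O}(\mu_F^{-1}\varepsilon^{-6}\ell^{-6m}h^{10+12m})$ and their approximation error is $\mathcal O(\sqrt{\varepsilon_{\rm bias}}\,\ell^{-m}h^{2m+1})$. Without the extended MFCQ, their bounds are exponential in $1/\varepsilon$. They ask for better rates, for lower bounds, and for results beyond Fisher non-degenerate classes. The extension to preference feedback in [9] retains both the extended MFCQ and the $\varepsilon^{-6}$ term.

Other feasible methods give different guarantees. Usmanova and Levy [10] improve on log barriers in black-box optimization with one constraint. Mestres et al. [11] use off-policy data and converge asymptotically to KKT points. Milosevic et al. [12] prove invariance of the feasible set under an exact natural gradient flow. For multi-armed bandits, safe learning with few policy updates appears in [13]. To our knowledge, the deployment complexity of safe exploration with general parameterizations has not been determined.

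**Table 1.** Dependence on $\varepsilon$ and $m$. Cases (A)–(C) are defined in Section 4.2.

| Method | Policy class | Ext. MFCQ | Samples | Deployments | Dependence on $m$ |
|---|---|---|---|---|---|
| LB-SGD [7] | Relaxed Fisher non-degenerate | Needed | $\tilde{\mathcal O}(\varepsilon^{-6})$ | $\tilde{\mathcal O}(\varepsilon^{-2})$ | Exponential |
| Here, (A) | Same as [7] | No | $\tilde{\mathcal O}(\varepsilon^{-2})$ | $\mathrm{polylog}(1/\varepsilon)$ | Polylogarithmic |
| Here, (B) | Coverage, bounded natural gradients | No | $\tilde{\mathcal O}(\varepsilon^{-3})$ | $\tilde{\mathcal O}(\varepsilon^{-1})$ | Polylogarithmic |
| Here, (C) | Softmax-type | No | $\tilde{\mathcal O}(\varepsilon^{-4})$ | $\tilde{\mathcal O}(\varepsilon^{-1})$ | Polylogarithmic |

### 1.1 Contributions

- We strengthen the main theorem of [7] in its assumptions, number of deployments, sample complexity, dependence on $m$, and approximation error (Theorem 4.10 and Corollary 4.11).
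- For a fixed discount factor and small $\varepsilon$, we show that our number of deployments is optimal up to logarithms among learners that stay in the policy class. The lower bound is caused by safety (Theorem 5.1). The factor $\varepsilon^{-2}$ and the approximation error are also optimal (Proposition 5.2).
- We extend safe exploration to Fisher-degenerate classes, including softmax policies that approach determinism. We do not prove that the exponents 3 and 4 are optimal.

Several ingredients are classical. These are natural gradients [14], potential reduction [15], exponential penalties [16], and reuse of a batch by importance sampling [17]. Transfer error, relative condition numbers and the KL argument in case (C) come from Agarwal et al. [18]. Fitting compatible features under exploratory actions appears in [18, 19]. Global optimality without a constraint qualification is obtained under hidden convexity in [20].

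Our analysis adds two devices. We tilt the constraints so that the optimal policy becomes strictly feasible. We also track values by integrating estimated gradients along a path of short Fisher length.

### 1.2 Notations

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_G^2=v^\top Gv$, and $F^\dagger$ for the pseudoinverse. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in $1/\varepsilon$, $1/\delta$, $m$ and the other problem constants.

## 2 Problem formulation

The CMDP is $(\mathcal S,\mathcal A,P,\rho,\{r_i\}_{i=0}^m,\gamma)$, with $m\ge1$, reward $r_0\in[0,1]$ and utilities $r_i\in[-1,1]$. Put $h=(1-\gamma)^{-1}$ and $V_i^\pi=\mathbb E_\pi\sum_{k\ge0}\gamma^kr_i(s_k,a_k)$, where $s_0\sim\rho$. We fix a stationary solution $\pi^*$ of
$$\max_\pi V_0^\pi\quad\text{s.t.}\quad V_i^\pi\ge0,\ i\in[m],$$
with values $V_i^*$ and normalized discounted occupancy measure $d^*$.

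The policies $\pi_\theta$, $\theta\in\mathbb R^d$, have positive densities with respect to a fixed measure, twice continuously differentiable in $\theta$. Their values, action values, advantages and occupancy measures are $V_i(\theta)$, $Q_i^\theta$, $A_i^\theta$ and $d^\theta$. Let $V(\theta)=(V_i(\theta))_{i=0}^m$ and $\Theta=\{\theta:\min_{i\in[m]}V_i(\theta)\ge0\}$. Define
$$\psi_\theta=\nabla_\theta\ln\pi_\theta(a|s),\qquad F_\theta=\mathbb E_{d^\theta}[\psi_\theta\psi_\theta^\top],\qquad \mu_i(\theta)=F_\theta^\dagger\nabla V_i(\theta),\qquad u_\theta=\mathbb E_{d^*}[\psi_\theta].$$

There is no simulator. In a *deployment*, the learner chooses one stationary policy and observes trajectories of it started from $\rho$. A *sample* is one transition.

**Definition 2.1.** A learner *explores safely* if all its iterates, all its deployed policies and its output are feasible. It is *proper* if these policies all belong to $\{\pi_\theta\}$.

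As in [9], the definition covers auxiliary policies. A random choice between a feasible and an infeasible policy does not count as safe.

## 3 Tilted potential policy gradient approach

Fix $\varepsilon,\delta\in(0,1)$, and let $\nu\le h$ be the margin of the initial policy (Assumption 4.1). The algorithm has two further inputs, $\kappa\ge1$ and $\sigma\in(0,M_g^2]$, with $M_g$ as in Assumption 3.1. Set
$$c=\frac{\nu}{2h},\qquad \Lambda=2\ln\frac{8mh}{\varepsilon},\qquad \eta=\frac{c\varepsilon}{8\Lambda},\qquad \Delta=\frac{\eta}{60\Lambda\sqrt\kappa}.\tag{1}$$
Then $c\le1/2$ and $\Lambda\ge4$. For a target $\tau\in[0,h]$ and $x\in\mathbb R^{m+1}$, define
$$y_0(x)=\frac{c(\tau-x_0)}{\eta},\qquad y_i(x)=2\Lambda-\frac{x_i}{\eta},\qquad Z(x)=y_0(x)+\sum_{i=1}^m e^{y_0(x)+y_i(x)}.$$
On $\{y_0\ge1\}$, let $\lambda(x)=-\nabla\ln Z(x)$.

The $i$-th exponential penalizes violation of the *tilted* constraint $V_i+c(V_0-\tau)\ge2\Lambda\eta$. While $V_0\le\tau$, this constraint implies $V_i>0$. If $\tau$ is slightly below $V_0^*$, then $\pi^*$ satisfies it strictly. Moving towards $\pi^*$ therefore supplies the inward direction that a constraint qualification would otherwise provide.

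Given a matrix $\hat G$ and estimated natural gradients $\hat\mu_i$ at $\theta_t$, the update is
$$v_t=\sum_{i=0}^m\lambda_i(x^t)\hat\mu_i,\qquad \theta_{t+1}=\theta_t+\alpha v_t,\qquad x_i^{t+1}=x_i^t+\alpha\langle\hat\mu_i,\hat Gv_t\rangle.\tag{2}$$
The vector $x^t$ tracks $V(\theta_t)$ and is measured only at $t=0$. In particular, no fresh noisy estimate of a small margin enters the weights $\lambda$. Such estimates cause the $\varepsilon^{-4}$ batch size in [7].

### 3.1 Estimating the natural gradients

**Assumption 3.1 (Smoothness).** For all $\theta\in\Theta$ and $(s,a)$, $\|\psi_\theta\|\le M_g$ and $\|\nabla_\theta\psi_\theta\|\le M_h$.

The following standard bounds (compare [21]) are proved in Appendix B.1.

**Proposition 3.2.** Let Assumption 3.1 hold, and put $L=M_gh^2$ and $M=(M_g^2+M_h)h^2$. At every strictly feasible $\theta$,
$$|\langle\nabla V_i,v\rangle|\le h^2\|v\|_{F_\theta}\le L\|v\|,\qquad \|\nabla^2V_i\|\le M.$$
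If $\min_{i\in[m]}V_i(\theta)\ge2\eta$, then all constraint values are at least $\eta$ on the closed ball of radius $\eta/L$ around $\theta$.

Set
$$\chi=\min\Big\{\frac{\Delta}{h^2},\frac{\sqrt\sigma}{4M_g}\Big\},\qquad H=\Big\lceil2h\ln\frac{16M_g}{\chi\sqrt\sigma}\Big\rceil,\qquad R_0=\frac1{HM_g},$$
$$J=\lceil2\Lambda\rceil,\qquad K=J\big\lceil1+4\Lambda HM_g\sqrt{\kappa/\sigma}\,\big\rceil.$$
The algorithm has two modes.

- In *plain* mode, $\xi=0$, $\bar\omega=6$, and the only reference policy is $\beta=\pi_\theta$.
- In *dithered* mode, $\mathcal A$ is finite, $\xi=\min\{\eta/(2h^2),1/(2H)\}$ and $\bar\omega=6/\xi$. The reference policies are $\pi_\theta$ and the uniform policy $\mathsf U$.

For a reference policy $\beta$, let $\phi^\beta(s,a)=\psi_\theta(s,a)-\mathbb E_{a'\sim\beta(\cdot|s)}\psi_\theta(s,a')$. With $s\sim d^\theta$ and $a\sim\beta(\cdot|s)$, define
$$G^\beta=\sigma I+\mathbb E[\phi^\beta(\phi^\beta)^\top],\qquad g_i^\beta=h\,\mathbb E[Q_i^\theta\phi^\beta].$$
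We omit the superscript when $\beta=\pi_\theta$. Thus $G=F_\theta+\sigma I$ and $g_i=\nabla V_i(\theta)$.

A *batch at $\bar\theta$* consists of $n$ trajectories of length $H$ from $\bar\pi=(1-\xi)\pi_{\bar\theta}+\xi\mathsf U$. Write $\hat{\mathbb E}$ for the batch average and $\phi_j=\phi^\beta(s_j,a_j)$. The estimates at $\theta$ are
$$\omega_j=\frac{\beta(a_j|s_j)}{\bar\pi(a_j|s_j)}\prod_{k<H,\,k\ne j}\frac{\pi_\theta(a_k|s_k)}{\bar\pi(a_k|s_k)},$$
$$\hat G^\beta=\sigma I+\hat{\mathbb E}\sum_{j<H}(1-\gamma)\gamma^j\omega_j\phi_j\phi_j^\top,\qquad \hat g_i^\beta=\hat{\mathbb E}\sum_{j<H}\omega_j\phi_j\sum_{k=j}^{H-1}\gamma^kr_i(s_k,a_k).$$
One batch serves the whole set
$$\mathcal B(\bar\theta)=\Big\{\theta:\ \|\theta-\bar\theta\|\le R_0,\ \ \min_{i\in[m]}V_i(\theta)\ge2\eta,\ \ \pi_\theta\le e^{1/H}\pi_{\bar\theta}\Big\}.$$

**Lemma 3.3.** Let Assumption 3.1 hold, and take $n=\tilde{\mathcal O}(d\bar\omega\chi^{-2})$ as in (8). With probability at least $1-\delta/(2K)$, for all $\theta\in\mathcal B(\bar\theta)$, all reference policies $\beta$, and all $i$ and $w$,
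$$\|\hat g_i^\beta-g_i^\beta\|_{(G^\beta)^{-1}}\le\Delta,\qquad \|(\hat G^\beta-G^\beta)w\|_{(G^\beta)^{-1}}\le\tfrac12\sqrt\sigma\|w\|.$$
In particular, $\frac12G^\beta\preceq\hat G^\beta\preceq\frac32G^\beta$.

The proof is in Appendix B.2. We choose $\hat\mu_i$ to be any vector satisfying
$$\|\hat G^\beta\hat\mu_i-\hat g_i^\beta\|_{(\hat G^\beta)^{-1}}\le5\Delta\quad\text{for every reference policy }\beta.\tag{3}$$
In plain mode, $\hat\mu_i=\hat G^{-1}\hat g_i$ works. In dithered mode, (3) is an intersection of two ellipsoids.

### 3.2 Tuning the stepsize

The stepsize is constant. Choose an integer $T$ large enough that
$$\alpha:=\frac{7\kappa\Lambda}{T}\le\min\Big\{\frac{\eta^2}{32h^4},\ \frac{\sigma\eta}{2M\Lambda},\ \frac{\eta^2\sqrt\sigma}{4h^2L}\Big\}.\tag{4}$$
Small steps cost computation only, because new data are requested according to the distance travelled. The target $\tau$ is found by bisection.

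**Algorithm 1 (Tilted potential reduction).**

1. Deploy $\pi_{\theta_0}$ for $\lceil8h^2\eta^{-2}\ln(4(m+1)/\delta)\rceil$ trajectories of length $H$. Let $x^0$ be the vector of average discounted returns. Set $\tau_-=0$, $\tau_+=h$ and $\theta_{\rm out}=\theta_0$.
2. Perform $J$ runs. Each starts from $(\theta_0,x^0)$ with $\tau=(\tau_-+\tau_+)/2$. For $t=0,\dots,T$:
   - If $y_0(x^t)\le2$, the run *succeeds*. Set $\tau_-=\tau$ and $\theta_{\rm out}=\theta_t$, and end the run.
   - If $t=T$, the run *fails*. Set $\tau_+=\tau$ and end the run.
   - If $t=0$, or the path travelled since the last batch is longer than $R_0$, collect a batch at $\theta_t$.
   - Solve (3) at $\theta_t$ using the latest batch. If it has no solution, the run fails as above. Otherwise apply (2).
3. Return $\theta_{\rm out}$.

**Theorem 3.4 (Informal; see Theorem 4.10).** Under the assumptions of [7] without the extended MFCQ, Algorithm 1 explores safely with high probability and returns an $(\varepsilon+\mathcal O(\sqrt{\varepsilon_{\rm bias}}))$-optimal policy. It uses $\tilde{\mathcal O}(1/\mu_F)$ deployments and $\tilde{\mathcal O}(\varepsilon^{-2})$ samples.

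## 4 Technical analysis of the tilted potential for CMDPs

Safety is treated in Section 4.1 and needs only smoothness and a safe start. The assumptions on the expressiveness of the policy class enter in Section 4.2, where they show that every run with a low enough target succeeds.

### 4.1 Safe exploration of the algorithm

**Assumption 4.1 (Slater's condition).** The learner knows $\theta_0$ and $\nu>0$ with $V_i(\theta_0)\ge\nu$ for all $i\in[m]$.

Call the estimates at $\theta_t$ *accurate* if, for all $i\in\{0,\dots,m\}$,
$$\hat G\succeq\sigma I,\qquad \|\hat G\hat\mu_i-\nabla V_i(\theta_t)\|_{\hat G^{-1}}\le7\Delta,\qquad \|\hat\mu_i\|_{\hat G}\le2h^2.\tag{5}$$
Let $z_t=\|v_t\|_{\hat G}$, using the matrix of iteration $t$.

**Lemma 4.2.** Let Assumptions 3.1 and 4.1 hold. Suppose that $\|x^0-V(\theta_0)\|_\infty\le\eta$ and that a run has made $t$ updates with accurate estimates. Then:

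1. $\sum_{k<t}\alpha z_k^2\le2\Lambda$, and the path $\theta_0,\dots,\theta_t$ has length at most $4\Lambda\sqrt{\kappa/\sigma}$.
2. $\|x^t-V(\theta_t)\|_\infty\le2\eta$.
3. $\min_{i\in[m]}V_i(\theta_t)\ge2\eta$, and all segments of the path are strictly feasible.

The proof is in Appendix B.3. The decrease of the potential bounds the length of the path. That length in turn bounds both the tracking error and the number of batches.

**Proposition 4.3.** Under Assumptions 3.1 and 4.1, there is an event $\mathcal E$ of probability at least $1-\delta$ on which Algorithm 1 explores safely and collects at most $K$ batches. On $\mathcal E$, the conclusions of Lemma 4.2 hold at every iterate, and those of Lemma 3.3 hold whenever estimates are computed.

The proof is in Appendix B.4.

### 4.2 Convergence and sample complexity

The next two assumptions are those of [7]. Every assumption in this section is imposed only on $\Theta$.

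**Assumption 4.4 (Relaxed Fisher non-degeneracy).** The nonzero eigenvalues of $F_\theta$ are at least $\mu_F\in(0,M_g^2]$.

**Assumption 4.5 (Bounded transfer error).** For all $i$, $\mathbb E_{d^*}(A_i^\theta-(1-\gamma)\langle\mu_i(\theta),\psi_\theta\rangle)^2\le\varepsilon_{\rm bias}$.

**Assumption 4.6 (Coverage).** $u_\theta^\top F_\theta^\dagger u_\theta\le\kappa$.

Assumption 4.4 implies Assumption 4.6 with $\kappa=\kappa_F:=M_g^2/\mu_F$. By Jensen's inequality, Assumption 4.6 also follows from the relative condition number bound $\mathbb E_{d^*}[\psi_\theta\psi_\theta^\top]\preceq\kappa F_\theta$.

Softmax policies can give an optimal action arbitrarily small probability, so they may violate coverage as well. For them we use the following alternative.

**Assumption 4.7 (Softmax-type classes).** The action set is finite, and there are constants $C_*,D,W,\varepsilon_{\rm apx}$ such that:

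- $\mathbb E_{s\sim d^*}f(s)\le(C_*\,\mathbb E_{s\sim d^\theta}f(s)^2)^{1/2}$ for all $f\ge0$;
- $\mathbb E_{s\sim d^*}\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_{\theta_0}(\cdot|s))\le D$;
- for each $\theta$ and $i$, some $w_i$ with $\|w_i\|\le W$ satisfies $\mathbb E_{s\sim d^\theta}\max_a(A_i^\theta-(1-\gamma)\langle w_i,\psi_\theta\rangle)^2\le\varepsilon_{\rm apx}$.

Appendix A gives examples. We consider three cases, enlarging $W$ if necessary so that $WM_g\ge h^2$.

- **(A)** Assumptions 4.4 and 4.5 hold. Use plain mode with $\sigma=\mu_F$ and any $\kappa\in[1,\kappa_F]$ that satisfies Assumption 4.6, for instance $\kappa_F$.
- **(B)** Assumptions 4.5 and 4.6 hold, and $\|\mu_i(\theta)\|\le W$ on $\Theta$. Use plain mode with $\sigma=\Delta^2/W^2$.
- **(C)** Assumption 4.7 holds. Use dithered mode with $\kappa=C_*|\mathcal A|+D$ and $\sigma=\Delta^2/W^2$. We require $h\sqrt{\varepsilon_{\rm apx}}\le\Delta$, that is, $\varepsilon\ge960\Lambda^2h^2\sqrt{\kappa\varepsilon_{\rm apx}}/\nu$.

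Put $b=h\sqrt{\varepsilon_{\rm bias}}$ in cases (A) and (B), and $b=0$ in case (C). Define
$$\tau^*=V_0^*-(1+1/c)(b+3\eta)-3\Lambda\eta/c.$$
The next lemma replaces the gradient dominance of the log barrier [7, Lemma 4.10]. It needs no bound on inverse constraint margins.

**Lemma 4.8.** Let $\tau\le\tau^*$, $y_0(x)\ge1$ and $\|x-V(\theta)\|_\infty\le2\eta$. If
$$p_i\ge V_i^*-V_i(\theta)-b-\eta\quad\text{for all }i\in\{0,\dots,m\},\tag{6}$$
then $\langle\lambda(x),p\rangle\ge1$.

**Lemma 4.9.** In each of cases (A)–(C), on $\mathcal E$, every run with $\tau\le\tau^*$ succeeds.

These lemmas are proved in Appendices B.5 and B.6. They give the main result.

**Theorem 4.10.** Let Assumptions 3.1 and 4.1 hold, together with one of cases (A)–(C). With probability at least $1-\delta$:

1. Algorithm 1 explores safely. It is proper in cases (A) and (B).
2. It makes at most $K+1=\tilde{\mathcal O}(hM_g\sqrt{\kappa/\sigma})$ deployments.
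3. In cases (A) and (B), its output satisfies
$$V_0^*-V_0(\theta_{\rm out})\le\varepsilon+\frac{3\sqrt{\varepsilon_{\rm bias}}}{\nu(1-\gamma)^2}.\tag{7}$$
In case (C), the gap is at most $\varepsilon$.

**Corollary 4.11.** On the same event, with $B=WM_g$, the costs are as follows.

| Case | Deployments | Samples |
|---|---|---|
| (A) | $\tilde{\mathcal O}(h\sqrt{\kappa\kappa_F})\le\tilde{\mathcal O}(hM_g^2/\mu_F)$ | $\tilde{\mathcal O}(d\,\kappa_F^2h^8(\nu\varepsilon)^{-2})$ |
| (B) | $\tilde{\mathcal O}(\kappa Bh^2(\nu\varepsilon)^{-1})$ | $\tilde{\mathcal O}(d\,\kappa^2B^3h^5(\nu\varepsilon)^{-3})$ |
| (C) | $\tilde{\mathcal O}(\kappa Bh^2(\nu\varepsilon)^{-1})$ | $\tilde{\mathcal O}(d\,\kappa^2B^3h^8(\nu\varepsilon)^{-4})$ |

Both proofs are in Appendix B.7. The output is a single iterate, and the algorithm needs neither $V_0^*$ nor $\varepsilon_{\rm bias}$.

The bound in [7] has no factor $d$. If $F_\theta\succeq\mu_FI$, then $d\le\kappa_F$ by taking traces. In general, $d$ can be removed at the price of frequent deployments, as Appendix B.8 shows.

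**Proposition 4.12.** Under the assumptions of case (A), a proper variant of Algorithm 1 explores safely and satisfies (7) with probability at least $1-\delta$. It uses $\tilde{\mathcal O}(\kappa_F^4(1+M_h/M_g^2)^2h^9(\nu\varepsilon)^{-2})$ samples.

## 5 Lower bounds

The instances in this section also satisfy the extended MFCQ, so the bounds hold under all the assumptions of [7]. The proofs are in Appendices B.9 and B.10.

**Theorem 5.1.** Let $0<\zeta\le10^{-4}$, let $R\in[\zeta^{-1/2},\zeta^{-1}]$ be an integer, and let $\varepsilon\le\zeta/8$. There are a policy class with $d=1$ and a finite family of CMDPs with $m=2$ and $\gamma=1/2$ that satisfy the assumptions of cases (A) and (B) with
$$\nu=\tfrac14,\quad\varepsilon_{\rm bias}=0,\quad\mu_F=\zeta/3,\quad\kappa=\mathcal O(\zeta R^2),\quad M_g,M_h,W=\mathcal O(1),$$
and for which the following statements hold.

1. Suppose that a proper learner uses at most $K'$ deployments and $N\ge1$ samples. Suppose also that on every instance, with probability at least $0.9$, it explores safely and returns an $\varepsilon$-optimal policy. Then
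$$K'+1\ge\frac{R}{8(\ln(10N)+3)}.$$
2. A proper learner that may deploy infeasible policies returns a feasible $\varepsilon$-optimal policy with probability at least $0.9$, using $\mathcal O(\ln(R/\varepsilon))$ deployments and $\tilde{\mathcal O}(\varepsilon^{-2})$ samples.

Since $\sqrt{\kappa/\mu_F}=\mathcal O(R)$, Theorem 4.10 uses $\tilde{\mathcal O}(R)$ deployments on this family. For polynomial sample budgets, the rate $\sqrt{\kappa/\mu_F}$ is therefore optimal up to logarithms throughout $1\lesssim\kappa\lesssim1/\mu_F$, when $\varepsilon\lesssim\mu_F$.

Taking $R=\lfloor1/\zeta\rfloor$ gives $\tilde\Theta(1/\mu_F)$ under the assumptions of [7]. Taking $\zeta=8\varepsilon$ and $R=\lceil\zeta^{-1/2}\rceil$ shows that case (B) requires $\tilde\Omega(\varepsilon^{-1/2})$ deployments.

**Proposition 5.2.** Let $\nu\le h/8$. Consider instances of case (A) with $d=1$, $m=2$, $M_g=M_h=1$ and $\mu_F=7/64$.

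1. For $\varepsilon\le h/24$ and $\varepsilon_{\rm bias}=0$, returning a feasible $\varepsilon$-optimal $\pi_\theta$ with probability $0.9$ requires $\Omega(h^4(\nu\varepsilon)^{-2})$ samples.
2. For $\sqrt{\varepsilon_{\rm bias}}\le\nu/h$, there is an instance in which every $\theta\in\Theta$ has gap at least $h^2\sqrt{\varepsilon_{\rm bias}}/(4\nu)$.

The first part adapts the known role of the Slater margin [22] to these assumptions. The second matches (7) within a factor of 12.

## 6 Conclusion

Under relaxed Fisher non-degeneracy, safe exploration needs no constraint qualification and attains the $\varepsilon^{-2}$ sample rate. It does have a cost in deployments, which is $\tilde\Theta(1/\mu_F)$ for a fixed discount factor.

Three questions remain open. The first is the optimal dependence on $h$, and that of the sample complexity on $\mu_F$. The second is whether the sample exponents in cases (B) and (C) can be reduced. The third is where the deployment complexity of case (B) lies between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$.

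## Appendix A. Policy parameterization

Suppose that the state marginal of $d^*$ has a square-integrable density with respect to $\rho$. Since $d^\theta(s)\ge\rho(s)/h$, the first item of Assumption 4.7 holds with $C_*=h\,\mathbb E_\rho(d^*/\rho)^2$.

**Softmax and log-linear policies.** Let $\pi_\theta\propto\exp\langle\theta,\varphi\rangle$ with bounded features, and suppose that $Q_i^\theta=\langle q_i^\theta,\varphi\rangle$. Then $A_i^\theta=\langle q_i^\theta,\psi_\theta\rangle$. Assumption 4.7 holds with $\varepsilon_{\rm apx}=0$, $W=h\sup\|q_i^\theta\|$ and $D=\sup\ln(1/\pi_{\theta_0})$. For tabular softmax policies, the representation always exists and $W\le h^2\sqrt{|\mathcal S||\mathcal A|}$. These classes violate Assumption 4.4 near deterministic policies [7, Fact 4.6].

**Cauchy policies.** Let the action be $f_\theta(s)$ plus standard Cauchy noise, where $f_\theta$ has bounded first and second derivatives in $\theta$. The score is $\nabla f_\theta(s)$ times a scalar with modulus at most $1$ and second moment $1/2$. Hence
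$$|\langle u_\theta,v\rangle|\le\mathbb E_{d^*}|\langle\nabla f_\theta,v\rangle|\le\sqrt{2C_*}\|v\|_{F_\theta}.$$
Assumption 4.6 thus holds with $\kappa=2C_*$, however small the eigenvalues of $F_\theta$ are.

## Appendix B. Proofs

We use the policy gradient formula $\nabla V_i(\theta)=h\,\mathbb E_{d^\theta}[Q_i^\theta\psi_\theta]$ and the performance difference identity [23], $V_i^\pi-V_i(\theta)=h\,\mathbb E_{d^\pi}A_i^\theta$. Note that $|Q_i^\theta|\le h$ and $|A_i^\theta|\le2h$.

### B.1 Proof of Proposition 3.2

By Scheffé's lemma, truncated values are continuous in $\theta$. Their uniform limits $V_i$ are continuous too, so the strictly feasible set is open. On that set, Assumption 3.1 permits differentiation under the integral.

The gradient bound follows from Cauchy–Schwarz. With $\Psi_k=\sum_{j\le k}\psi_\theta(s_j,a_j)$,
$$\nabla^2V_i=\sum_k\gamma^k\,\mathbb E\big[r_i(s_k,a_k)(\nabla\Psi_k+\Psi_k\Psi_k^\top)\big].$$
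The scores are martingale differences, so $\mathbb E\|\Psi_k\|^2\le(k+1)M_g^2$. Summing gives the bound $M$.

Finally, along a ray from $\theta$, the values are $L$-Lipschitz until some constraint value first reaches $\eta$. This takes a distance of at least $\eta/L$. ∎

### B.2 Proof of Lemma 3.3

Set
$$\varrho=\min\Big\{\frac\eta L,\ \frac{\chi\sqrt\sigma}{8\bar\omega(2HM_g^2+4M_h+4M_g)}\Big\},$$
$$n=\Big\lceil\frac{35\bar\omega}{\chi^2}\Big(3d\ln\Big(1+\frac{2+2R_0}{\varrho}\Big)+\ln\frac{8(m+2)K}{\delta}\Big)\Big\rceil.\tag{8}$$
Fix $\beta$. On $\mathcal B(\bar\theta)$, a product of at most $H$ ratios $\pi_\theta/\bar\pi$ is at most $e(1-\xi)^{-H}\le2e$. Hence $\omega_j\le\bar\omega$.

For unit vectors $v,w$, let $X(\theta,v,w)=\sum_{j<H}\omega_j\langle v,\phi_j\rangle Y_j$, where $Y_j$ is one of the following $m+2$ choices:
$$h^{-2}\sum_{k=j}^{H-1}\gamma^kr_i(s_k,a_k)\quad(0\le i\le m),\qquad\text{or}\qquad(1-\gamma)\gamma^j\frac{\langle w,\phi_j\rangle}{2M_g}.$$
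In each case $|Y_j|\le(1-\gamma)\gamma^j$, so $|X|\le2\bar\omega M_g$.

*A fixed point.* The weight $\omega_j$ changes the trajectory law to the one that uses $\beta$ at time $j$ and $\pi_\theta$ otherwise. Consequently,
$$\Sigma(\theta,v)^2:=\sigma+\mathbb E\sum_{j<H}(1-\gamma)\gamma^j\omega_j\langle v,\phi_j\rangle^2$$
lies in $[\sigma,\|v\|_{G^\beta}^2]$. Jensen's inequality gives $\mathbb EX^2\le\bar\omega\Sigma^2$. Bernstein's inequality and $M_g\chi\le\Sigma/4$ yield
$$\mathbb P\big(|\hat{\mathbb E}X-\mathbb EX|>\chi\Sigma/4\big)\le2\exp\Big(-\frac{n\chi^2\Sigma^2/16}{2\bar\omega\Sigma^2+\frac23\bar\omega M_g\chi\Sigma}\Big)\le2e^{-n\chi^2/(35\bar\omega)}.$$

*Uniformity.* Take maximal $\varrho$-separated subsets of $\mathcal B(\bar\theta)$ and of the two unit spheres. By (8), with probability at least $1-\delta/(2K)$, the deviation is at most $\chi\Sigma/4$ on the product net, for every $\beta$ and every choice of $Y$.

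By Proposition 3.2, the segment from $\theta\in\mathcal B(\bar\theta)$ to its nearest net point is feasible. Along it, $\ln\omega_j$ is $HM_g$-Lipschitz and $\phi_j$ is $2M_h$-Lipschitz. Passing to the net therefore changes $X$ by at most
$$\bar\omega(2HM_g^2+4M_h+4M_g)\varrho\le\chi\sqrt\sigma/8.$$
For the last choice of $Y$, we have $\Sigma^2=\sigma+2M_g\mathbb EX(\theta,v,v)$. Thus $\Sigma^2$ changes by at most $\sigma/16$, and $\Sigma$ at most doubles. It follows that $|\hat{\mathbb E}X-\mathbb EX|\le\frac34\chi\Sigma$ everywhere.

*Truncation.* The untruncated counterparts of $\mathbb EX$ are $h^{-2}\langle v,g_i^\beta\rangle$ and $\langle v,(G^\beta-\sigma I)w\rangle/(2M_g)$. Since $\sum_{k\ge H}(k+1)\gamma^k=(Hh+h^2)\gamma^H$, the truncation error is at most
$$2M_g(1+H/h)\gamma^H\le4M_ge^{-H/(2h)}\le\chi\sqrt\sigma/4.\tag{9}$$

The total error is thus at most $\chi\|v\|_{G^\beta}$. The two stated bounds follow from $h^2\chi\le\Delta$ and $2M_g\chi\le\sqrt\sigma/2$. The matrix inequalities follow from $\sqrt\sigma\|w\|\le\|w\|_{G^\beta}$. ∎

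### B.3 Proof of Lemma 4.2

*The initial potential.* Since $x_0^0\ge0$, we have $y_0(x^0)\le\nu/(2\eta)=8\Lambda h/\varepsilon$. Since $x_i^0\ge\nu-\eta$,
$$y_0(x^0)+y_i(x^0)\le2\Lambda+1-\nu/(2\eta)\le-\Lambda.$$
Put $a=8mh/\varepsilon$. Then $Z(x^0)\le2a\ln a+1\le a^2=e^\Lambda$.

*Curvature.* With $E=\sum_{i\in[m]}e^{y_0+y_i}$,
$$\lambda_0=\frac{c(1+E)}{\eta Z},\qquad\lambda_i=\frac{e^{y_0+y_i}}{\eta Z}.$$
On the half-space $\{y_0\ge1\}$, this gives $\|\lambda\|_1\le2/\eta$. There, each of $\ln Z$, $\ln(1+E)$ and $y_0+y_i$ is $(2/\eta)$-Lipschitz for $\|\cdot\|_\infty$. Hence each $\ln\lambda_i$ is $(4/\eta)$-Lipschitz, and
$$p^\top\nabla^2(\ln Z)\,p\le8\|p\|_\infty^2/\eta^2.\tag{10}$$

*Item 1.* By (5), $z_k\le4h^2/\eta$. The increment $p=x^{k+1}-x^k$ satisfies
$$\langle\lambda(x^k),p\rangle=\alpha z_k^2,\qquad\|p\|_\infty\le2h^2\alpha z_k\le\eta/4.$$
An update is made only if $y_0(x^k)>2$, so the segment from $x^k$ to $x^{k+1}$ stays in $\{y_0\ge1\}$. By (10) and (4),
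$$0\le\ln Z(x^{k+1})\le\ln Z(x^k)-\alpha z_k^2+\frac{16h^4\alpha^2z_k^2}{\eta^2}\le\ln Z(x^k)-\frac{\alpha z_k^2}{2}.\tag{11}$$
Summation gives $\sum_k\alpha z_k^2\le2\Lambda$. Cauchy–Schwarz and $\alpha T=7\kappa\Lambda$ then give $\sum_k\alpha z_k\le\Lambda\sqrt{14\kappa}$. Since $\|\theta_{k+1}-\theta_k\|\le\alpha z_k/\sqrt\sigma$, the length bound follows, together with
$$\|\theta_{k+1}-\theta_k\|\le\frac\eta L,\qquad\sum_k\|\theta_{k+1}-\theta_k\|^2\le\frac{2\Lambda\alpha}{\sigma}\le\frac\eta M.\tag{12}$$

*Items 2 and 3.* Both hold at $t=0$. Suppose that they hold before time $t$. By (12) and Proposition 3.2, all segments up to $\theta_t$ are strictly feasible. Taylor's formula and (5) give
$$|x_i^t-V_i(\theta_t)|\le\eta+7\Delta\sum_{k<t}\alpha z_k+\frac M2\sum_{k<t}\|\theta_{k+1}-\theta_k\|^2\le\eta+\frac{7\sqrt{14}}{60}\eta+\frac\eta2\le2\eta.$$
By (11), $y_i(x^t)\le\ln Z(x^t)\le\Lambda$ for $i\in[m]$. Hence $x_i^t\ge\Lambda\eta$ and $V_i(\theta_t)\ge(\Lambda-2)\eta\ge2\eta$. ∎

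### B.4 Proof of Proposition 4.3

The initial truncation error is at most $h\gamma^H\le h\chi\le\eta/2$. By Hoeffding's inequality, $\|x^0-V(\theta_0)\|_\infty\le\eta$ with probability at least $1-\delta/2$.

Apply Lemma 3.3, conditionally on the past, to each of the first $K$ batches. Let $\mathcal E$ be the event that the initial estimate and all these batches satisfy their bounds. Then $\mathbb P(\mathcal E)\ge1-\delta$.

On $\mathcal E$, suppose that all estimates before the current iteration were accurate. By Lemma 4.2, each run has so far collected at most $1+4\Lambda\sqrt{\kappa/\sigma}/R_0$ batches. The current batch is therefore among the first $K$.

Its center $\bar\theta$ is joined to $\theta_t$ by a feasible path of length at most $R_0$. Thus $\pi_{\theta_t}\le e^{1/H}\pi_{\bar\theta}$ and $\theta_t\in\mathcal B(\bar\theta)$. By Lemma 3.3 and Proposition 3.2, any solution of (3) satisfies
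$$\|\hat G\hat\mu_i-\nabla V_i\|_{\hat G^{-1}}\le(5+\sqrt2)\Delta\le7\Delta,\qquad\|\hat\mu_i\|_{\hat G}\le\sqrt2h^2+7\Delta\le2h^2.$$
This is (5), so the induction continues.

All iterates have margin at least $2\eta$. By the performance difference identity, dithering changes each value by at most $2\xi h^2\le\eta$. Every deployed policy is therefore feasible. ∎

### B.5 Proof of Lemma 4.8

Let $b'=b+3\eta$. Then $x_i+p_i\ge V_i^*-b'$ for all $i$. Using $\tau\le\tau^*$ and the feasibility of $\pi^*$,
$$y_0(x+p)\le-3\Lambda-b'/\eta,\qquad y_i(x+p)\le2\Lambda+b'/\eta.$$
Hence $Z(x+p)\le-3\Lambda+me^{-\Lambda}\le0$. The function $Z$ is convex on $\mathbb R^{m+1}$, so
$$0\ge Z(x)+\langle\nabla Z(x),p\rangle=Z(x)\big(1-\langle\lambda(x),p\rangle\big).$$
Since $Z(x)>0$, the claim follows. ∎

### B.6 Proof of Lemma 4.9

*Cases (A) and (B).* System (3) always has a solution. Fix an iterate at which an update is made, and omit $\theta$ from the notation. Assumption 4.5 and the performance difference identity give $\langle\mu_i,u\rangle\ge V_i^*-V_i-b$. We claim that some $w$ satisfies
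$$\|w\|_{\hat G}^2\le3\kappa,\qquad\langle\nabla V_i,w\rangle\ge V_i^*-V_i-b-\eta/2\quad\text{for all }i.\tag{13}$$

In case (A), take $w=F^\dagger u$. Then $\langle\nabla V_i,w\rangle=\langle\mu_i,u\rangle$. Also $w$ lies in the image of $F$, so $\|w\|_G^2\le2\|w\|_F^2\le2\kappa$.

In case (B), take $w=G^{-1}FF^\dagger u$, so that $\|w\|_G^2\le\kappa$. By Proposition 3.2, $\nabla V_i$ is orthogonal to the kernel of $F$, and hence $\nabla V_i=F\mu_i$. Therefore
$$\langle\nabla V_i,w\rangle=\langle\mu_i,u\rangle-\sigma\langle\mu_i,w\rangle,\qquad\sigma|\langle\mu_i,w\rangle|\le W\sqrt{\sigma\kappa}=\Delta\sqrt\kappa\le\eta/2.$$
In both cases, $\hat G\preceq\frac32G$ completes the proof of (13).

Put $p_i=\langle\hat\mu_i,\hat Gw\rangle$. By (5), it differs from $\langle\nabla V_i,w\rangle$ by at most $7\Delta\sqrt{3\kappa}\le\eta/2$. Thus (6) holds, and Lemma 4.8 gives
$$1\le\langle v_t,\hat Gw\rangle\le z_t\sqrt{3\kappa}.$$
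If the run made $T$ updates, then $\sum_t\alpha z_t^2\ge7\Lambda/3$, contrary to Lemma 4.2. So the run succeeds.

*Case (C).* We first show that $w_i$ from Assumption 4.7 solves (3). Since $\phi^\beta$ is centered given $s$,
$$g_i^\beta-(G^\beta-\sigma I)w_i=\mathbb E\big[\phi^\beta(hA_i^\theta-\langle w_i,\psi_\theta\rangle)\big].$$
This vector has $(G^\beta)^{-1}$-norm at most $h\sqrt{\varepsilon_{\rm apx}}\le\Delta$. In the same norm, the vectors $\sigma w_i$, $(\hat G^\beta-G^\beta)w_i$ and $\hat g_i^\beta-g_i^\beta$ are bounded by $\Delta$, $\Delta/2$ and $\Delta$. The left side of (3) at $w_i$ is therefore at most $3.5\sqrt2\,\Delta<5\Delta$.

Let $e_i=\hat\mu_i-w_i$. Both $\hat\mu_i$ and $w_i$ solve (3), so $\|e_i\|_{G^{\mathsf U}}\le10\sqrt2\,\Delta$. Since $\psi_\theta$ is centered under $\pi_\theta$,
$$|\langle e_i,\psi_\theta(s,a)\rangle|\le\max_{a'}|\langle e_i,\phi^{\mathsf U}(s,a)-\phi^{\mathsf U}(s,a')\rangle|\le\Big(2\sum_{a'}\langle e_i,\phi^{\mathsf U}(s,a')\rangle^2\Big)^{1/2}.$$
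It follows that $|\langle e_i,u\rangle|\le\sqrt{2C_*|\mathcal A|}\,\|e_i\|_{G^{\mathsf U}}\le20\sqrt\kappa\Delta$. Assumption 4.7 also gives $\langle w_i,u\rangle\ge V_i^*-V_i-\sqrt{C_*}\Delta$.

Since $21\sqrt\kappa\Delta\le\eta$, the numbers $p_i=\langle\hat\mu_i,u\rangle$ satisfy (6) with $b=0$. Lemma 4.8 gives $\langle v_t,u_{\theta_t}\rangle\ge1$.

The nonnegative function $\mathbb E_{s\sim d^*}\mathrm{KL}(\pi^*\|\pi_\theta)$ has gradient $-u_\theta$ and is $M_h$-smooth along the path. By (12), its value after $T$ updates would be at most $D-7\kappa\Lambda+\eta/2<0$. So the run succeeds. ∎

### B.7 Proofs of Theorem 4.10 and Corollary 4.11

Items 1 and 2 follow from Proposition 4.3. On $\mathcal E$, a successful run ends with
$$V_0(\theta_t)\ge\tau-2\eta/c-2\eta\ge\tau-3\eta/c.$$
By Lemma 4.9, a failed run has $\tau>\tau^*$. The bisection therefore preserves the inequalities
$$V_0(\theta_{\rm out})\ge\tau_--3\eta/c,\qquad\tau_+\ge\tau^*,$$
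both of which hold initially. At the end, $\tau_+-\tau_-=h2^{-J}\le he^{-\Lambda}\le\eta/c$. Hence
$$V_0^*-V_0(\theta_{\rm out})\le(1+1/c)b+(7+3c+3\Lambda)\frac\eta c\le\frac{3hb}{\nu}+\varepsilon.$$
This proves item 3.

The number of samples is $\tilde{\mathcal O}(KnH)$, where
$$H=\tilde{\mathcal O}(h),\qquad n=\tilde{\mathcal O}\big(d\bar\omega(h^4\Delta^{-2}+M_g^2/\sigma)\big),\qquad\Delta^{-1}=\tilde{\mathcal O}\big(h\sqrt\kappa/(\nu\varepsilon)\big).$$
In plain mode $\bar\omega=6$, and in dithered mode $\bar\omega=\tilde{\mathcal O}(h^3/(\nu\varepsilon))$. Substituting the value of $\sigma$ in each case proves the corollary. ∎

### B.8 Proof of Proposition 4.12

Use $\kappa=\kappa_F^2$, $\sigma=M_g^2$, $\hat G=\sigma I$ and $\hat\mu_i=\hat g_i/\sigma$. Then (5) holds whenever
$$\|\hat g_i-\nabla V_i(\theta_t)\|\le3M_g\Delta.\tag{14}$$
The vector $w=F^\dagger u$ satisfies (13), since $\|w\|\le M_g/\mu_F$. The proofs of safety and optimality therefore apply as long as (14) holds.

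We maintain (14) by Hessian-aided tracking [24]. Let $V_i^H$ be the truncated value. By (9), $\|\nabla V_i^H-\nabla V_i\|\le M_g\Delta$.

At the start of a run, let $\hat g_i$ be the average of $\sum_{k<H}\gamma^kr_i(s_k,a_k)\Psi_k$ over independent trajectories of $\pi_{\theta_0}$. Each term has mean $\nabla V_i^H(\theta_0)$ and norm at most $L$.

After each update, draw one trajectory at a uniformly random point of $[\theta_t,\theta_{t+1}]$, and add to $\hat g_i$ the vector
$$\sum_{k<H}\gamma^kr_i(s_k,a_k)(\nabla\Psi_k+\Psi_k\Psi_k^\top)(\theta_{t+1}-\theta_t).$$
Until (14) first fails, the sampled point is feasible by Lemma 4.2. The increment has conditional mean $\nabla V_i^H(\theta_{t+1})-\nabla V_i^H(\theta_t)$ and norm at most $2hM\|\theta_{t+1}-\theta_t\|$.

Stop the centered increments at the first failure of (14). They form a martingale difference sequence with predictable norm bounds. By (12), the squares of these bounds sum to at most $\Gamma^2=32h^2M^2\Lambda\alpha/\sigma$.

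We use the following consequence of [25, Theorem 3.4]. If a Hilbert-space martingale starts at zero, has increments bounded by $a$, and has conditional second moments summing to at most $\Gamma^2$, then its maximal norm exceeds $r$ with probability at most
$$2\exp\big(-r^2/(2\Gamma^2+2ar/3)\big).$$

Take $r=M_g\Delta$, $a=\Gamma$ and $\iota=\ln(4(m+1)J/\delta)$. Choose $\alpha=\tilde\Theta(M_g^4\Delta^2/(h^2M^2))$ so that (4) holds and $\Gamma\le r/(3\iota)$. For each $i$ and each run, the failure probability is at most $2e^{-\iota}$. The same inequality bounds the initial error by $r$, with the same failure probability, using $\mathcal O(h^4\Delta^{-2}\iota)$ trajectories.

A union bound shows that (14) never fails, with probability at least $1-\delta$. The number of samples is $\tilde{\mathcal O}(H\kappa/\alpha)$, which is the stated bound. ∎

### B.9 Proof of Theorem 5.1

*Construction.* Let $S(z)=1/(1+e^{-z})$, and let $Y$ have density $S'$. There is one state. The instances are indexed by the integers $k\in[R/4,R]$.

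The actions are two atoms $\mathsf 0,\mathsf 1$, the real line with Lebesgue measure, and one point $\star_j$ of measure zero for each index $j$. Set
$$\pi_\theta(\mathsf 1)=(1-\zeta)S(\theta),\qquad\pi_\theta(\mathsf 0)=(1-\zeta)S(-\theta),\qquad\pi_\theta(y)=\zeta S'(y-\theta).$$
The densities at the points $\star_j$ are specified below. In instance $k$, the reward is
$$r_0(\mathsf 0)=0,\qquad r_0(\mathsf 1)=r_0(\star_j)=\tfrac12,\qquad r_0(y)=\tfrac12S(y/R)+\tfrac12\mathbf 1\{y\ge k\}.$$
The utilities are $r_1=\frac12-r_0$ and $r_2=r_0-\frac18$. The deterministic action $\star_k$ is optimal, and we take it as $\pi^*$.

Let $f_k(\theta)$ be the mean reward and $g_k=\frac12-f_k$. Then
$$2g_k(\theta)=(1-\zeta)S(-\theta)+\zeta\,\mathbb E\,S\big(-(\theta+Y)/R\big)-\zeta S(\theta-k).\tag{15}$$
This quantity is both $V_1(\theta)$ and the optimality gap. It is strictly decreasing in $\theta$.

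We have $f_k(0)\in[\frac14,\frac38]$, so $\theta_0=0$ has margin $1/4$. Also $f_k(-2)<\frac18$. Since $k\ge R/4\ge\ln(4/\zeta)$,
$$2g_k(k+2)\le\zeta\big(\tfrac14+\tfrac12-S(2)\big)<0.$$
Hence $\Theta\subset[-2,k+2]$.

The Fisher information is $F=(1-\zeta)S'(\theta)+\zeta/3$. Define
$$u_j=g_jF/f_j',\qquad\pi_\theta(\star_j)=\exp\int_0^\theta u_j.$$
This completes a single policy class, common to all instances.

*Verification of the assumptions.* We have $A_0^\theta(\star_k)=g_k=(f_k'/F)u_k$ and $(1-\gamma)\mu_0=f_k'/F$. So the transfer error is zero for $r_0$, and therefore also for $r_1$ and $r_2$.

Put $q=S'(\theta)$. On $[-2,R+2]$, for every $j$ and with absolute constants, (15) gives
$$F\asymp q+\zeta,\qquad|g_j|\lesssim q+\zeta,\qquad q+\zeta/R\lesssim f_j'\lesssim F.$$
The lower bound on $f_j'$ uses $\mathbb ES'((\theta+Y)/R)\ge\mathbb P(|Y|\le1)S'(2)$. Consequently,
$$|u_j|\lesssim\frac{(q+\zeta)^2}{q+\zeta/R}\lesssim q+\zeta R\lesssim1,\qquad\frac{u_j^2}{F}\lesssim\frac{(q+\zeta)^3}{(q+\zeta/R)^2}\lesssim q+\zeta R^2\lesssim\zeta R^2.$$
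Since $|S''|\le S'$, we have $|F'|\le F$ and $|f_j''|\le f_j'$. Thus $|u_j'|\le F+2|u_j|\lesssim1$. The scores of the other actions and their derivatives are bounded by $1$. This proves the claims on $M_g,M_h,W,\kappa$ and $\mu_F$.

The extended MFCQ holds because $\Theta$ is compact, $f_k'>0$, and $V_1+V_2=3/4$.

*Item 1.* For $\theta\le R/2$, (15) gives
$$2g_R(\theta)\ge\zeta\big(\tfrac12S(-\tfrac12)-S(-R/2)\big)>\zeta/8.$$
On instance $R$, every $\varepsilon$-optimal output therefore exceeds $R/2$.

Couple the learner's runs on all instances by using the same internal randomness and the same action noise. Put $l=\ln(10N)$. With probability at least $0.9$, all $N$ logistic noise variables are below $l$. Let $\vartheta_1,\vartheta_2,\dots$ be the parameters deployed on instance $R$, followed by the output. There are at most $K'+1$ of them.

Fix an integer $k\in[R/4,R/2]$. With probability at least $0.7$, the noise bound holds and the learner succeeds on both instances $R$ and $k$. On this event, let $j$ be the first index with $\vartheta_j\ge k-l$. It exists because the output exceeds $R/2$.

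Every real action observed before the choice of $\vartheta_j$ is below $k$, where the two instances agree. So the learner also chooses $\vartheta_j$ on instance $k$. Safety forces $\vartheta_j\le k+2$.

Each such $k$ therefore satisfies $k\in[\vartheta_j-2,\vartheta_j+l]$ for some $j$, with probability at least $0.7$. There are at least $R/5$ values of $k$, and each interval contains at most $l+3$ integers. Taking expectations gives
$$(K'+1)(l+3)\ge0.7R/5\ge R/8.$$

*Item 2.* The function $g_k$ is decreasing and $1$-Lipschitz. Bisect $[0,R+2]$, estimating $g_k$ at each midpoint within $\varepsilon/16$. Stop when the estimate lies in $[\varepsilon/8,3\varepsilon/8]$; the midpoint is then feasible and $\varepsilon$-optimal. Otherwise, the estimate identifies the half that contains the solution of $g_k=\varepsilon/4$. The search ends within $\mathcal O(\ln(R/\varepsilon))$ rounds, and Hoeffding's inequality gives the sample bound. ∎

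### B.10 Proof of Proposition 5.2

Let the states $s\in\{-1,1\}$ be independent with mean $q$, regardless of the actions. An action is a pair $(a,a')\in\{0,1\}^2$. Under $\pi_\theta$, its coordinates are independent, with means $p=S(\theta)$ and $1/2$. Set
$$r_0=a,\qquad r_1=\frac s2+\frac\nu h(3-4a)+\sqrt{\varepsilon_{\rm bias}}\,(2a'-1),\qquad r_2=a-\frac14.$$
For $q\ge0$, the parameter $\theta_0=0$ has margin at least $\nu$. The score is $a-p$. The transfer error is $\varepsilon_{\rm bias}$ for $r_1$ and zero for the other two functions.

The feasible set is $\frac14\le p\le\frac34+qh/(8\nu)$. For the values of $q$ used below, $p\le7/8$ on this set, so $F=p(1-p)\ge7/64$. The two constraints have nonzero derivatives and are active at opposite endpoints, which gives the extended MFCQ.

For item 1, take $\varepsilon_{\rm bias}=0$ and $q\in\{0,q_1\}$, where $q_1=24\nu\varepsilon/h^2\le1/8$. When $q=0$, feasibility requires $p\le3/4$. When $q=q_1$, $\varepsilon$-optimality requires $p\ge3/4+2\varepsilon/h$. The output thus distinguishes the two instances. Each observed state contributes $\mathcal O(q_1^2)$ to the KL divergence, so Pinsker's inequality requires $\Omega(q_1^{-2})$ samples.

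For item 2, take $q=0$. An optimal policy plays $a'=1$, and plays $a=1$ with probability $\frac34+h\sqrt{\varepsilon_{\rm bias}}/(4\nu)$. Every feasible $\pi_\theta$ has $p\le3/4$. Its gap is therefore at least $h^2\sqrt{\varepsilon_{\rm bias}}/(4\nu)$. ∎
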